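\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator*{\argmin}{argmin}

\title{\sffamily Non-Smooth Stochastic Convex Optimization\\ Is Almost as Easy as Estimating One Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

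\begin{abstract}
We show that minimizing an expected convex loss takes barely more data than estimating its gradient at one point. Consider a convex set of diameter $D$ in an arbitrary norm on $\R^d$. Suppose that, at each fixed point, $m$ samples estimate the gradient, and $k$ samples estimate any one directional derivative, to expected accuracy $\eps$. Then $O(m\log^2 d+k\log(1/\delta))$ samples, plus a polylogarithmic burn-in, suffice to reach optimization error $O(D\eps)$ with probability $1-\delta$. The bound involves no Lipschitz constant, no regularizer, and no moment of the noise beyond the first. The known ways of passing from one gradient to a minimizer lose a factor polynomial in $d$, and we prove that a factor $\log d$ is unavoidable. As a consequence, sub-Gaussian tail bounds extend from heavy-tailed mean estimation to all convex losses, in every geometry.
\end{abstract}

\section{Introduction}
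\emph{Stochastic convex optimization} asks for an approximate minimizer of $F(x)=\E f(x,z)$, given $n$ independent copies of the random convex loss $f(\cdot,z)$. The reference method in the non-smooth case is \emph{Stochastic Mirror Descent} (SMD) \citep{Nemirovski2009}, and much recent work bounds its error with probability $1-\delta$ when the gradient noise is not sub-Gaussian. For sub-Weibull noise, and for noise with more than four moments, \citet{Eldowa2023} show that tuned SMD has error of order $\Omega\sqrt{(G^2+\phi^2\log(1/\delta))/n}$, plus a heavy-tailed term that decays faster with $n$. Here $G$ is the Lipschitz constant of $F$, $\phi$ is the scale of the norm of the noise, and $\Omega^2$ is a Bregman divergence of a strongly convex regularizer. These quantities describe the method as much as the problem. The constant $G$ is paid even when there is no noise. On the cube with the maximum norm, $\Omega^2$ can be of order $d$ whichever regularizer is chosen.

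For linear losses, the limits set by the data are much better understood. The problem then reduces to estimating the mean of one random vector. In any norm, the error of a robust estimator is the sum of a term that does not depend on $\delta$ and a one-dimensional deviation term \citep{Lugosi2019}. It is natural to ask whether general convex losses are harder: if the data suffice to estimate the gradient at any \emph{fixed} point, do they suffice to optimize? The difficulty is that an optimizer visits points that depend on the data. The usual remedies are uniform convergence, fresh samples at each iteration, and regularization. In the worst case, each costs a factor polynomial in $d$.

We answer this question positively, up to a factor $\log^2 d$, for every distribution and every norm. Let $m$ be the number of samples needed to estimate the gradient at a fixed point to accuracy $\eps$, and let $k\le m$ be the number needed for one directional derivative. Our main result (Theorem~\ref{thm:main}) is that
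\[
O\big(m\log^2 d+k\log(1/\delta)\big)
\]
samples, plus a polylogarithmic number that does not depend on $\eps$, give error $O(D\eps)$ with probability $1-\delta$ on a domain of diameter $D$. The Lipschitz constant does not enter, even logarithmically, and the noise only has to be integrable. The central step is a property of bagging, which we prove using Markov's inequality for polynomials (Section~\ref{sec:bag}). We combine it with localization and a final sampling step (Section~\ref{sec:tail}). We then show that every procedure needs order $m\log d$ samples on some instances (Section~\ref{sec:lower}). The gap between $\log d$ and $\log^2 d$ remains open.

Our results concern sample complexity, and our procedures use the sampled losses as whole functions. This is necessary: in high dimension, a method that sees one subgradient per sample has error of order $GD/\sqrt n$ even without noise \citep{Nemirovski1983}. We make no claim about the running time of the procedure in Theorem~\ref{thm:main}. At constant confidence, we also give a variant that only solves polynomially many convex empirical problems.

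\section{Related Works}
For \emph{first-order methods}, tail bounds under heavy-tailed noise are known both with truncation \citep{Gorbunov2021} and without it \citep{Eldowa2023}. Recently, \citet{Zhang2026} obtained bounds that separate the cost of confidence from the total magnitude of the noise. All such bounds contain a deterministic term. Mirror descent is nearly optimal for worst-case online regret in general geometries \citep{Srebro2011}, but this does not describe what is possible for a given distribution. \citet{Feldman2017} reduce optimization to mean estimation by estimating a gradient at every iteration of a first-order or cutting-plane method. In a general norm, the number of iterations can be of order $d$.

For \emph{empirical risk minimization} (ERM), the sample complexity can grow linearly with $d$ even in the Euclidean case \citep{Feldman2016,Burla2026}. The work closest to ours is that of \citet{Carmon2023}. For Lipschitz losses on the unit ball of any norm, they control ERM through the empirical tangent at the optimum. Their bound is the worst-case sample complexity of linear losses plus $\tilde O(d/\eps)$. Our bound depends on the distribution at hand and is polylogarithmic in $d$. In Euclidean geometry, regularization removes the dimension \citep{Shalev2009}, and proximal localization gives further refinements \citep{Feldman2020,Davis2021}. We borrow the idea of geometrically shrinking stages from these two works, but we cannot use the strong convexity on which they rely.

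Several of our \emph{tools} have a history. Bagging is due to \citet{Breiman1996}. It is an optimal PAC learner \citep{Larsen2023}, and \citet{Soloff2024} prove that it is stable in Hilbert spaces and, under further assumptions, in Banach spaces. Lemma~\ref{lem:smooth} is a relative of the logarithmic bound on the $K$-convexity constant \citep[Chapter~2]{Pisier1989}, of the polynomial method of \citet{Razborov2003}, and of the vector-valued Markov inequalities of \citet{Eskenazis2020}. Our robust base rule is the minimax median-of-means rule of \citet{Lecue2020}, and we count its bad blocks as \citet{Lugosi2019} do. The use of Jensen's inequality across data splits follows \citet{Blum1999}. Lemma~\ref{lem:gibbs} combines the Pr\'ekopa--Leindler argument of \citet{Bobkov2000} with a standard estimate from simulated annealing \citep{Kalai2006}.

\section{Problem Setting}
Let $\|\cdot\|$ be a norm on $\R^d$ with dual $\|\cdot\|_*$. Let $\X\subset\R^d$ be compact and convex, with diameter $D>0$. We fix $\kappa\in[1,\sqrt d]$ such that some Euclidean norm $|\cdot|$ satisfies
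\[
\|x\|\le |x|\le\kappa\|x\|\qquad\text{for all }x\in\R^d.
\]
By John's theorem, $\kappa=\sqrt d$ is always a valid choice. The learner observes independent copies of a random loss $f(\cdot,z)$ and returns a point $\hat x\in\X$. Its error is $F(\hat x)-F^*$, where $F=\E f(\cdot,z)$ and $F^*=\min_\X F$.

\begin{assumption}\label{as:convex}
There is an open convex set containing $\X$ on which every $f(\cdot,z)$ is finite and convex, and at each point $x$ of which $f(x,z)$ is integrable.
\end{assumption}

This assumption is purely qualitative. Let $g(x,z)$ be a jointly measurable choice of subgradient of $f(\cdot,z)$ at $x$. By convexity, $\sup_{x\in\X}\|g(x,z)\|_*$ is controlled by finitely many values of $f(\cdot,z)$, so it is integrable. Hence $g(x)=\E g(x,z)$ is a subgradient of $F$, and the noise $\xi(x,z)=g(x,z)-g(x)$ is centered. We measure the noise by
\[
W_t=\sup_{x\in\X}\E\Big\|\frac1t\sum_{i=1}^t\xi(x,z_i)\Big\|_*\,,\qquad
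V_t=\sup_{x\in\X}\,\sup_{\|v\|\le1}\E\Big|\frac1t\sum_{i=1}^t\ip{\xi(x,z_i)}{v}\Big|\,.
\]
In both definitions, the supremum over $x$ is \emph{outside} the expectation.

\begin{assumption}\label{as:noise}
The integers $1\le k\le m$ and the number $\eps>0$ satisfy $W_m\le\eps$ and $V_k\le\eps$.
\end{assumption}

Since $V_m\le W_m$, one may always take $k=m$. Our procedures are built on Algorithm~\ref{alg}, which splits the samples into \emph{blocks}. A \emph{bag} is a set $B$ of blocks. A \emph{base rule} maps the blocks in $B$ to a point $a_B$ of the current domain.\footnote{Ties are broken measurably, and $a_\emptyset$ is an arbitrary point of the domain. The median of $t$ numbers is the $\lceil t/2\rceil$-th smallest. The letters $C$ and $c$ stand for positive universal constants, not necessarily the same at each occurrence.}

\begin{algorithm}[t]
\caption{Localized Bagging}\label{alg}
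\begin{algorithmic}
\State \textbf{input:} a base rule, a number of stages $J$, block sizes $(k_j)_j$, block counts $(N_j)_j$
\State \textbf{initialization:} $\Y_0=\X$
\For{$j=0,\dots,J-1$}
\State draw $N_j$ fresh blocks of $k_j$ samples each
\State let $a_B\in\Y_j$ be the output of the base rule on the bag $B\subseteq[N_j]$
\State let $\bar x_j$ be the mean of $a_B$ when $B$ contains each block independently with probability $1/4$
\State set $\Y_{j+1}\gets\{y\in\Y_j:\|y-\bar x_j\|\le 4^{-j}D/8\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Bagging Analysis}\label{sec:bag}
This section studies one stage. Fix a non-empty compact convex set $\Y\subseteq\X$ of diameter at most $R$, where $R>0$, and a minimizer $y^*$ of $F$ on $\Y$. Let $f_1,\dots,f_N$ be the average losses of $N$ independent blocks of size $k$, and let $\bar x$ be the bagged point. We do not try to show that $F(\bar x)$ is small. We only show that $\bar x$ is \emph{close} to a point where $F$ is small, which is enough to shrink the domain.

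If $\bar x$ is far from a sublevel set of $F$, a halfspace separates the two. Pointwise concentration keeps a reasonable base rule out of any such halfspace that is fixed in advance, but this one depends on all the data. We get around this by comparing bags inside a set $S$ of blocks with bags that also contain a few blocks from outside $S$.

For $p\in[0,1]$, define a law $\bP_p$ on pairs of subsets $(S,B)$ of $[N]$ as follows. Draw $S$ uniformly. Flip the membership of each index independently with probability $p$ to obtain $S'$. Then form $B$ by keeping each element of $S'$ independently with probability $1/2$. We write $\bE_p$ for the corresponding expectation, with the data held fixed. The following properties are immediate.
\begin{itemize}
\item For every $p$, the bag $B$ contains each index independently with probability $1/4$. Thus $\bar x=\bE_p\,a_B$.
\item Given $S$, each $i\notin S$ belongs to $B$ independently with probability $p/2$. Thus $B\subseteq S$ when $p=0$.
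\item Given $B$, each $i\in B$ lies outside $S$ independently with probability $p$.
\end{itemize}
The next lemma shows that a fraction of order $1/\log^2(e\kappa)$ of outside blocks has little effect. Set
\[
r=\lceil 2\log_3(100\kappa)\rceil\,,\qquad p_0=\frac1{100r^2}\,,\qquad C_0=10^6 .
\]

\begin{lemma}\label{lem:smooth}
For any points $(a_B)_{B\subseteq[N]}$ of $\Y$ and any vectors $(u_S)_{S\subseteq[N]}$ with $\|u_S\|_*\le1$,
\[
\bE_0\ip{u_S}{a_B}\le\bE_{p_0}\ip{u_S}{a_B}+R/20\,.
\]
\end{lemma}
\begin{proof}
The law of $S$ does not depend on $p$, so it suffices to bound $\Phi(0)-\Phi(p_0)$, where $\Phi(p)=\bE_p\ip{u_S}{a_B-y^*}$. Note that $|\Phi|\le R$ on $[0,1]$. Choose coordinates in which $|\cdot|$ is the standard Euclidean norm. Then $|u_S|\le1$ and $|a_B-y^*|\le\kappa R$. For $I\subseteq[N]$, let
\[
\sigma_I(S)=\prod_{i\in I}\big(2\cdot\mathbf 1_{i\in S}-1\big)\,,\qquad
\chi_I(B)=\prod_{i\in I}\frac{4\cdot\mathbf 1_{i\in B}-1}{\sqrt3}\,.
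\]
These families are orthonormal bases for the laws of $S$ and $B$ respectively. Independence across indices gives $\bE_p[\sigma_I\chi_{I'}]=\mathbf 1_{I=I'}\big((1-2p)/\sqrt3\big)^{|I|}$. Writing $u_S=\sum_I\hat u_I\sigma_I(S)$ and $a_B-y^*=\sum_I\hat a_I\chi_I(B)$, we obtain
\[
\Phi(p)=\sum_{I\subseteq[N]}\Big(\frac{1-2p}{\sqrt3}\Big)^{|I|}\ip{\hat u_I}{\hat a_I}\,.
\]
By Cauchy--Schwarz and Parseval, $\sum_I|\ip{\hat u_I}{\hat a_I}|\le\kappa R$. The terms with $|I|\le r$ therefore form a polynomial $\Psi$ of degree at most $r$ with $|\Phi-\Psi|\le 3^{-r/2}\kappa R\le R/100$ on $[0,1]$. Markov's inequality for polynomials states that $\max_{[0,1]}|\Psi'|\le2r^2\max_{[0,1]}|\Psi|$. Hence
\[
\Phi(0)-\Phi(p_0)\le 2R/100+2r^2p_0\cdot1.01R\le R/20\,.\qedhere
\]
\end{proof}

Next, we turn Assumption~\ref{as:noise} into a statement about halfspaces. By a \emph{minorant} we mean a finite convex combination of tangents $y\mapsto F(x)+\ip{g(x)}{y-x}$ with $x\in\Y$. The following lemma is proved in Appendix~\ref{app:bag}.

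\begin{lemma}\label{lem:minorant}
Under Assumptions~\ref{as:convex} and~\ref{as:noise}, the following hold.
\begin{enumerate}[(i)]
\item If $Z\subseteq\Y$ is compact and convex and $F>b$ on $Z$, then some minorant $\ell$ satisfies $\ell>b$ on $Z$.
\item For every minorant $\ell$, there are random affine functions $e_1,\dots,e_N$, with $e_i$ depending only on block $i$, such that
\begin{equation}\label{eq:minorant}
f_i(y)-f_i(y^*)\ge\ell(y)-F(y^*)+e_i(y)\qquad\text{for all }y\in\Y.
\end{equation}
Moreover, for $\theta>0$ and $I\subseteq[N]$, the variable $T(I)=\max_{y\in\Y}\sum_{i\in I}\min\{|e_i(y)|/\theta,1\}$ satisfies
\begin{equation}\label{eq:count}
\E\,T(I)\le\frac{10R\eps}{\theta}\Big(|I|+\frac{2m}k\Big).
\end{equation}
\end{enumerate}
\end{lemma}

We can now give a general bound for one stage. It applies to any base rule that competes with $y^*$ on a constant fraction of its own blocks.

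\begin{theorem}\label{thm:stage}
Let Assumptions~\ref{as:convex} and~\ref{as:noise} hold, and let $N\ge C_0r^2m/k$ and $\theta\ge C_0R\eps$. For a base rule $(a_B)_B$, define
\[
U_B=\{i\in B: f_i(a_B)-f_i(y^*)\le\theta\}\,,
\]
and let $\cA_\theta$ be the event that $|U_B|\ge N/16$ for all bags with $|B|\ge N/8$. Then, with probability at least $P(\cA_\theta)-e^{-cN}$, there is $y\in\Y$ such that
\[
F(y)\le F(y^*)+2\theta\qquad\text{and}\qquad\|y-\bar x\|\le R/10\,.
\]
\end{theorem}
\begin{proof}
Write $p=p_0$, so that $pN\ge10^4m/k$. Let $\cL=\{y\in\Y:F(y)\le F(y^*)+2\theta\}$, and define the affine functions $\Delta_u(y)=\min_{y'\in\cL}\ip{u}{y-y'}$. By duality, $\dist(y,\cL)=\max_{\|u\|_*\le1}\Delta_u(y)$. For $y\in\Y$, this distance is at most $R$, and $u\mapsto\Delta_u(y)$ is $R$-Lipschitz.

Fix a finite $(1/100)$-net of the dual unit ball. For each $u$ in the net, the compact convex set $Z_u=\{y\in\Y:\Delta_u(y)\ge R/100\}$ is disjoint from $\cL$. Lemma~\ref{lem:minorant}(i) gives a deterministic minorant $\ell^u$ with $\ell^u>F(y^*)+2\theta$ on $Z_u$. Let $e_i^u$ and $T^u$ be the associated objects from Lemma~\ref{lem:minorant}(ii).

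\emph{Adding outside blocks.} Let $h_S=\bE_0[a_B\mid S]$, and let $u_S$ maximize $\Delta_u(h_S)$ over the net. Since $B\subseteq S$ under $\bP_0$, both $h_S$ and $u_S$ depend only on the blocks in $S$. The convexity of the distance and Lemma~\ref{lem:smooth} give
\begin{align}
\dist(\bar x,\cL)\le\bE_0\dist(h_S,\cL)
&\le\bE_0\,\Delta_{u_S}(a_B)+\frac R{100}\nonumber\\
&\le\bE_p\,\Delta_{u_S}(a_B)+\frac{6R}{100}
\le R\,\bP_p(a_B\in Z_{u_S})+\frac{7R}{100}\,.\label{eq:dist}
\end{align}

\emph{Counting the blocks that must err.} Suppose that $a_B\in Z_{u_S}$. For every $i\in U_B$, inequality \eqref{eq:minorant} gives $\theta>2\theta+e_i^{u_S}(a_B)$, so $|e_i^{u_S}(a_B)|>\theta$. Therefore $|U_B\setminus S|\le T^{u_S}(B\setminus S)$.

Now assume that $\cA_\theta$ occurs. By Chebyshev's inequality, $\bP_p(|B|<N/8)\le12/N$. Given a bag with $|B|\ge N/8$, the variable $|U_B\setminus S|$ is binomial with mean at least $pN/16$. By Chebyshev's inequality again, it is below $pN/32$ with probability at most $64/(pN)$. Define
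\[
Q_S=\frac2p\,\bE_p\big[T^{u_S}(B\setminus S)\,\big|\,S\big]\qquad\text{and}\qquad Q=2^{-N}\sum_{S\subseteq[N]}Q_S\,.
\]
On $\cA_\theta$, Markov's inequality then yields
\begin{equation}\label{eq:prob}
\bP_p(a_B\in Z_{u_S})\le\frac{12}N+\frac{64}{pN}+\bP_p\Big(T^{u_S}(B\setminus S)\ge\frac{pN}{32}\Big)\le\frac1{100}+\frac{16Q}N\,.
\end{equation}

\emph{Concentration over the data.} Fix $S$ and condition on the blocks in $S$. This fixes $u_S$, and $Q_S$ becomes a function of the remaining independent blocks. By \eqref{eq:count}, its conditional mean is at most
\[
\frac2p\cdot\frac{10}{C_0}\Big(\frac{pN}2+\frac{2m}k\Big)\le\frac{20N}{C_0}\le\frac N{3200}\,.
\]
Replacing a block $i\notin S$ changes $T^{u_S}(B\setminus S)$ by at most $1$, and only when $i\in B$, which has probability $p/2$. It thus changes $Q_S$ by at most $1$. The bounded differences inequality \citep[Section~6.1]{Boucheron2013} gives
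\[
\E\exp\big(\lambda(Q_S-N/3200)\big)\le\exp(\lambda^2N/8)\qquad\text{for all }\lambda\ge0.
\]
By Jensen's inequality, the average $Q$ satisfies the same bound. Hence $Q\le N/1600$ with probability at least $1-e^{-cN}$. When this event and $\cA_\theta$ both occur, \eqref{eq:dist} and \eqref{eq:prob} give $\dist(\bar x,\cL)\le9R/100$.
\end{proof}

We apply Theorem~\ref{thm:stage} to two base rules, the \emph{median rule} and \emph{ERM}, defined respectively by
\[
a_B\in\argmin_{y\in\Y}\,\max_{y'\in\Y}\,\med_{i\in B}\big(f_i(y)-f_i(y')\big)
\qquad\text{and}\qquad
a_B\in\argmin_{y\in\Y}\sum_{i\in B}f_i(y)\,.
\]
Neither rule has a parameter. The event $\cA_\theta$ is controlled for both in Appendix~\ref{app:bag}, with the following result.

\begin{corollary}\label{cor:rules}
Let Assumptions~\ref{as:convex} and~\ref{as:noise} hold, and let $N\ge C_0r^2m/k$. Then $\bar x$ is within distance $R/10$ of a point $y\in\Y$ satisfying:
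\begin{enumerate}[(i)]
\item for the median rule, $F(y)\le F(y^*)+4C_0R\eps$, with probability at least $1-2e^{-cN}$;
\item for ERM with $k=m$ and any $t\ge1$, $F(y)\le F(y^*)+2tC_0R\eps$, with probability at least $1-e^{-cN}-48/(tC_0)$.
\end{enumerate}
\end{corollary}

\section{Optimization Error Analysis}\label{sec:tail}
By Corollary~\ref{cor:rules}, each stage divides the diameter bound by four and raises the minimum of $F$ by an amount proportional to that bound. We can therefore halve the block size at each stage and still keep the total increase of order $D\eps$.\footnote{The results of this section are proved in Appendix~\ref{app:tail}.} It remains to pick a point of the last domain. An arbitrary point will not do, because $F$ may be arbitrarily steep. The next lemma makes this choice without a Lipschitz constant. It loses a factor polynomial in $d$, which $O(\log d)$ stages of localization absorb.

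\begin{lemma}\label{lem:gibbs}
Let Assumption~\ref{as:convex} hold, and let $\Y\subseteq\X$ be non-empty, compact and convex, with diameter at most $R$. Let $\bar f$ be the average of $k$ independent losses, and let $\tau>0$ satisfy $\tau\ge8RW_k$. Draw $y$ from the density proportional to $e^{-\bar f/\tau}$ on $\Y$, with respect to Lebesgue measure on the affine hull of $\Y$. Then, with probability at least $1/2$,
\[
F(y)\le\min_\Y F+5d\tau\,.
\]
\end{lemma}

These pieces give our main result. Define the burn-in $n_0=\log(ed)\big(\log^2(ed)+\log(1/\delta)\big)$.

\begin{theorem}\label{thm:main}
There is a randomized procedure that, given $\X$, the norm, $m$, $k$, $\eps$ and $\delta\in(0,1)$, uses at most
\[
C\big(m\log^2(e\kappa)+k\log(e/\delta)+n_0\big)
\]
samples and returns a point $\hat x\in\X$ with the following property. For every distribution satisfying Assumptions~\ref{as:convex} and~\ref{as:noise}, with probability at least $1-\delta$,
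\[
F(\hat x)-F^*\le CD\eps\,.
\]
\end{theorem}

Recall that $\kappa\le\sqrt d$ in every norm. The confidence level multiplies only the one-dimensional sample size $k$, and outside the burn-in it carries no factor depending on $d$. When the noise averages out at a polynomial rate, the theorem takes the following form.

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{as:convex} hold. Suppose that $W_t\le w\,t^{-\alpha}$ and $V_t\le v\,t^{-\alpha}$ for all $t\ge1$, with known $w,v>0$ and $\alpha\in(0,1/2]$. Then $n\ge Cn_0$ samples suffice to ensure, with probability at least $1-\delta$,
\[
F(\hat x)-F^*\le CD\bigg(w\Big(\frac{\log^2(e\kappa)}n\Big)^{\alpha}+v\Big(\frac{\log(e/\delta)}n\Big)^{\alpha}\bigg).
\]
\end{corollary}

Exponents $\alpha<1/2$ cover noise with infinite variance. We describe three cases with $\alpha=1/2$. First, take the Euclidean norm, and let $\Sigma(x)$ be the covariance of $\xi(x,z)$. Then $\kappa=1$, and the bound has order
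\[
D\sqrt{\frac{\sup_x\operatorname{tr}\Sigma(x)}n}+D\sqrt{\frac{\sup_x\|\Sigma(x)\|_{\mathrm{op}}\log(e/\delta)}n}\,.
\]
This is the rate for estimating the mean of a Gaussian vector. It holds here for arbitrary convex losses whose gradients have finite variance.

Second, consider the setting of SMD. Suppose that $\E\|\xi(x,z)\|_*^2\le\sigma^2$, and that a $1$-strongly convex regularizer has Bregman divergence at most $\Omega^2$ from the initial point to any point of $\X$. Running mirror descent on the noise vectors shows that their average $\bar\xi$ over $t$ samples satisfies $\E\max_{y,y'\in\X}\ip{\bar\xi}{y-y'}\le\sigma\Omega\sqrt{8/t}$. Apply Corollary~\ref{cor:rate} in the affine hull of $\X$, with the norm whose unit ball is $\X-\X$. In terms of the original diameter $D$, the error is of order
\[
\frac{\sigma}{\sqrt n}\Big(\Omega\log(ed)+D\sqrt{\log(e/\delta)}\Big).
\]
Compared with the bounds of \citet{Eldowa2023} on a bounded domain, the constant $G$ and the heavy-tailed term have disappeared, and two moments suffice. The price is the factor $\log(ed)$ and access to whole losses.

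Third, the corollary applies where no good regularizer exists. Suppose that $\E\|\xi(x,z)\|_*^2\le\sigma^2$, and that at each $x$ the noise lies in a subspace of dimension $s$, which may vary arbitrarily with $x$. John's theorem in that subspace gives $W_t\le\sigma\sqrt{s/t}$. The error is then of order $\sigma D\sqrt{(s\log^2(ed)+\log(e/\delta))/n}$ in every norm. On the cube, bounds that use only the geometry and the norm of the noise have $d$ in place of $s\log^2(ed)$.

Finally, a simpler procedure is available if one accepts constant confidence and an exponentially small Lipschitz term.

\begin{corollary}\label{cor:erm}
Let Assumptions~\ref{as:convex} and~\ref{as:noise} hold, let $F$ be $G$-Lipschitz on $\X$, and let $J\ge1$. There is a procedure that knows neither $\eps$ nor $G$, uses at most $C\big((m+J)\log^2(e\kappa)+J^2\big)$ samples, and solves at most $CdJ^2$ ERM problems on convex subsets of $\X$. With probability at least $0.9$, its output satisfies
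\[
F(\hat x)-F^*\le CD\eps+4^{-J}GD\,.
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
The next theorem, proved in Appendix~\ref{app:lower}, shows that the term $DW_n$ is needed for every convex body and every noise covariance. It also shows that some logarithmic overhead is needed, so that optimization can be strictly harder than estimating one gradient.

\begin{theorem}\label{thm:lower}
Consider any randomized procedure that observes $n$ losses in full.
\begin{enumerate}[(i)]
\item Let $\X$ have non-empty interior, and use the norm with unit ball $\X-\X$, so that $D=1$. For every covariance matrix $\Sigma$, there is a problem with linear losses and noise $\mathcal N(0,\Sigma)$ on which $\E F(\hat x)-F^*\ge W_n/7$.
\item Let $\X=[-1,1]^d$ with the maximum norm, and let $d\ge16$, $n\ge\log_2d$ and $w>0$. There is a problem satisfying Assumption~\ref{as:convex}, with $W_t\le w/\sqrt t$ for all $t$, on which, with probability at least $1/2$,
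\[
F(\hat x)-F^*\ge\frac w{15}\sqrt{\frac{\log_2d}n}\,.
\]
\end{enumerate}
\end{theorem}

In part (ii), $m=\lceil w^2/\eps^2\rceil$ samples estimate any one gradient to accuracy $\eps$. For small $\eps/w$, reaching error $O(\eps)$ takes order $m\log d$ samples. The worst-case ratio between the two sample complexities therefore lies between $\log d$ and $\log^2d$, up to constants. The square in our upper bound enters only through Lemma~\ref{lem:smooth}, where Markov's inequality is applied at an endpoint of the interval. We do not know whether another procedure avoids it.

\appendix
\section{Basic Results for the Noise}
\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:convex}, the following hold.
\begin{enumerate}[(i)]
\item $W_t$ and $V_t$ are non-increasing in $t$, while $tW_t$ and $tV_t$ are non-decreasing.
\item $V_t\le W_t\le dV_t$.
\item If $\bar f$ is the average of $t$ independent losses and $x,y\in\X$, then $\E|(\bar f-F)(y)-(\bar f-F)(x)|\le\|y-x\|V_t$.
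\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} The mean of $t+1$ vectors is the average of their leave-one-out means, which gives the first claim. A sum of $t$ independent centered vectors is a conditional expectation of the sum of $t+1$ of them, so Jensen's inequality gives the second.

\emph{(ii)} The first inequality is clear. By Auerbach's lemma, there is a basis $v_1,\dots,v_d$ of unit vectors in which every vector of the unit ball has coordinates in $[-1,1]$. Hence $\|\zeta\|_*\le\sum_j|\ip{\zeta}{v_j}|$ for all $\zeta$, and the second inequality follows.

\emph{(iii)} Let $\bar\xi(\cdot)$ be the average noise of the $t$ losses. Along a segment, a Lipschitz convex function is the integral of any choice of its subgradients. Thus
\[
(\bar f-F)(y)-(\bar f-F)(x)=\int_0^1\ip{\bar\xi(x+s(y-x))}{y-x}\,ds\,,
\]
and the claim follows from Tonelli's theorem.
\end{proof}

\section{Proofs of Section~\ref{sec:bag}}\label{app:bag}
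\subsection{Proof of Lemma~\ref{lem:minorant}}
\emph{(i)} If $Z$ is empty, any tangent will do. Otherwise, the open sets $\{y:F(x)+\ip{g(x)}{y-x}>b\}$, for $x\in Z$, cover $Z$, because the set indexed by $x$ contains $x$. Take a finite subcover. The maximum of the corresponding tangents is continuous, so its minimum on $Z$ exceeds $b$. By the minimax theorem, the same holds for a convex combination of these tangents.

\emph{(ii)} Let $\ell$ combine the tangents at points $x_j\in\Y$ with weights $\lambda_j$, and let $\xi_i(\cdot)$ be the average noise of block $i$. Define
\[
e_i(y)=\sum_j\lambda_j\Big((f_i-F)(x_j)-(f_i-F)(y^*)+\ip{\xi_i(x_j)}{y-x_j}\Big).
\]
Averaging the inequalities $f_i(y)\ge f_i(x_j)+\ip{g(x_j)+\xi_i(x_j)}{y-x_j}$ over $j$ gives \eqref{eq:minorant}. The functions $e_i$ are independent, identically distributed and centered.

Adding independent blocks to $I$ can only increase $T(I)$. It thus suffices to show that $\E T(I)\le10LR\eps/\theta$ when $I$ has $L\ge m/k$ elements, since $\max\{|I|,\lceil m/k\rceil\}\le|I|+2m/k$. By Lemma~\ref{lem:basic},
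\[
\max_{y\in\Y}\E|e_i(y)|\le2RV_k\le2R\eps\qquad\text{and}\qquad
\E\max_{y\in\Y}\Big|\sum_{i\in I}e_i(y)\Big|\le 2LR\,W_{Lk}\le2LR\eps\,.
\]
The function $\varphi(s)=\min\{|s|/\theta,1\}$ is $(1/\theta)$-Lipschitz and vanishes at zero. Let $(\eta_i)_i$ be independent uniform signs. Symmetrization and the contraction principle \citep[Section~11.3]{Boucheron2013} give
\[
\E T(I)\le\max_{y}\sum_{i\in I}\E\varphi(e_i(y))+2\,\E\max_{y}\sum_{i\in I}\eta_i\varphi(e_i(y))
\le\frac{2LR\eps}\theta+\frac2\theta\,\E\max_y\sum_{i\in I}\eta_ie_i(y)\,.
\]
Condition on the signs and split the last sum according to them. Each part is, up to sign, a conditional expectation of $\sum_{i\in I}e_i$. The last expectation is therefore at most $2\,\E\max_y|\sum_{i\in I}e_i(y)|\le4LR\eps$, which completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:rules}}
\emph{(i)} Let $\theta_0=C_0R\eps$. Take a minorant with $\ell>F(y^*)-\theta_0$ on $\Y$, and define $T$ with threshold $\theta_0$. By \eqref{eq:count}, $\E T([N])\le20N/C_0$. The bounded differences inequality then shows that $T([N])<N/16$ with probability at least $1-e^{-cN}$.

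On this event, \eqref{eq:minorant} implies that for each $y'\in\Y$, fewer than $N/16$ blocks have $f_i(y^*)-f_i(y')>2\theta_0$. For every bag with $|B|\ge N/8$, it follows that
\[
\med_{i\in B}\big(f_i(a_B)-f_i(y^*)\big)\le\max_{y'\in\Y}\med_{i\in B}\big(f_i(a_B)-f_i(y')\big)\le\max_{y'\in\Y}\med_{i\in B}\big(f_i(y^*)-f_i(y')\big)\le2\theta_0\,.
\]
At least $|B|/2\ge N/16$ blocks of $B$ thus satisfy $f_i(a_B)-f_i(y^*)\le2\theta_0$. Hence $\cA_{2\theta_0}$ occurs, and Theorem~\ref{thm:stage} applies with $\theta=2\theta_0$.

\emph{(ii)} Let $\theta=tC_0R\eps$ and $\Gamma_i=f_i(y^*)-\min_\Y f_i\ge0$. Take a minorant with $\ell>F(y^*)-R\eps$ on $\Y$. By \eqref{eq:minorant}, $\Gamma_i\le R\eps+\max_\Y|e_i|$. Since $k=m$, the proof of Lemma~\ref{lem:minorant} with $L=1$ gives $\E\max_\Y|e_i|\le2R\eps$. Thus $\sum_{i=1}^N\Gamma_i\le\theta N/16$ with probability at least $1-48/(tC_0)$. On this event, every bag satisfies
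\[
\theta\,|B\setminus U_B|\le\sum_{i\in B}\big(f_i(a_B)-\min_\Y f_i\big)\le\sum_{i\in B}\Gamma_i\le\frac{\theta N}{16}\,.
\]
Hence $\cA_\theta$ occurs, and Theorem~\ref{thm:stage} applies.\qed

\section{Proofs of Section~\ref{sec:tail}}\label{app:tail}
\subsection{Proof of Lemma~\ref{lem:gibbs}}
We may assume that $\Y$ is not a single point. Let $\mu$ and $\bar\mu$ be the probability measures on $\Y$ with densities $e^{-F/\tau}/A$ and $e^{-\bar f/\tau}/\bar A$. Let $\bar\xi(\cdot)$ be the average noise of the $k$ losses, and set $H=F-\bar f+R\|\bar\xi\|_*$. For fixed data, $H$ is bounded on $\Y$.

Take $x,y\in\Y$ and $s\in(0,1)$, and let $x_s=(1-s)x+sy$. The subgradient inequalities for $F$ and $\bar f$ at $x_s$ give
\[
(1-s)F(x)+s\bar f(y)\ge(1-s)F(x_s)+s\bar f(x_s)+s\ip{\bar\xi(x_s)}{y-x_s}\ge F(x_s)-sH(x_s)\,.
\]
The Pr\'ekopa--Leindler inequality states that non-negative measurable functions with $h((1-s)x+sy)\ge h_0(x)^{1-s}h_1(y)^s$ for all $x,y$ satisfy $\int h\ge(\int h_0)^{1-s}(\int h_1)^s$. In our case, it yields
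\[
A^{1-s}\bar A^s\le\int_\Y e^{-(F-sH)/\tau}=A\int e^{sH/\tau}d\mu\,.
\]
Take logarithms, divide by $s$, and let $s\to0$. This gives $\log(\bar A/A)\le\tau^{-1}\int H\,d\mu$, and so
\[
\mathrm{KL}(\mu\,\|\,\bar\mu)=\frac1\tau\int(\bar f-F)\,d\mu+\log\frac{\bar A}A\le\frac R\tau\int\|\bar\xi\|_*\,d\mu\,.
\]
The measure $\mu$ does not depend on the data. The right-hand side therefore has expectation at most $RW_k/\tau\le1/8$. By the inequalities of Pinsker and Jensen, the expected total variation distance between $\mu$ and $\bar\mu$ is at most $1/4$.

Now let $F_0=F-\min_\Y F$, and let $y^*$ minimize $F$ on $\Y$. The map $x\mapsto(x+y^*)/2$ sends $\Y$ into itself, and $F_0((x+y^*)/2)\le F_0(x)/2$. Hence $\int_\Y e^{-F_0/\tau}\ge2^{-d}\int_\Y e^{-F_0/(2\tau)}$, that is, $\int e^{F_0/(2\tau)}d\mu\le2^d$. It follows that $\mu(F_0>5d\tau)\le2^de^{-5d/2}\le1/4$. Adding the two bounds proves the lemma.\qed

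\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Localization.} Run Algorithm~\ref{alg} with the median rule, $J=\lceil\log_2d\rceil$, and
\[
m_j=\lceil2^{-j}m\rceil\,,\qquad k_j=\lceil2^{-j}k\rceil\,,\qquad N_j=\big\lceil C_1\big(r^2m_j/k_j+j+\log(e/\delta)\big)\big\rceil\,,
\]
where $C_1\ge C_0$ is a large universal constant. Each $\Y_j$ is non-empty, compact and convex, with diameter at most $R_j=4^{-j}D$. By Lemma~\ref{lem:basic}(i), Assumption~\ref{as:noise} holds for the triple $(k_j,m_j,2^j\eps)$. Apply Corollary~\ref{cor:rules}(i) conditionally on the earlier stages. With probability at least $1-2e^{-cN_j}\ge1-2^{-j-2}\delta$, the point it provides belongs to $\Y_{j+1}$, so that
\[
\min_{\Y_{j+1}}F\le\min_{\Y_j}F+4C_0\,2^{-j}D\eps\,.
\]
Summing over $j$, we get $\min_{\Y_J}F\le F^*+8C_0D\eps$ with probability at least $1-\delta/2$. We also have $\sum_jm_j\le2m+J$, $\sum_jk_j\le2k+J$ and $\sum_jjk_j\le2k+J^2$. The number of samples used so far is therefore
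\begin{equation}\label{eq:samples}
\sum_{j<J}N_jk_j\le C\big(r^2(m+J)+(k+J)\log(e/\delta)+J^2\big).
\end{equation}
This is within the claimed budget, because $r\le C\log(e\kappa)\le C\log(ed)$ and $J\le C\log(ed)$.

\emph{Sampling.} The diameter of $\Y_J$ is at most $D/d^2$, and $W_k\le d\eps$ by Lemma~\ref{lem:basic}(ii). Lemma~\ref{lem:gibbs} thus applies to $\Y_J$ with $\tau=8D\eps/d$. Use it on $L=\lceil\log_2(4/\delta)\rceil$ fresh blocks of size $k$ to draw candidates $y_1,\dots,y_L$ independently. With probability at least $1-\delta/4$, one of them satisfies $F(y_l)\le\min_{\Y_J}F+40D\eps$.

\emph{Selection.} Draw $N=\lceil8\log(4L/\delta)\rceil$ further blocks of size $k$, and return a candidate that minimizes $\med_i\big(f_i(y_l)-f_i(y_1)\big)$. By Lemma~\ref{lem:basic}(iii), each block estimates $F(y_l)-F(y_1)$ to within $4D\eps$ with probability at least $3/4$. By Hoeffding's inequality, all $L$ medians have this accuracy with probability at least $1-Le^{-N/8}\ge1-\delta/4$. In that case, the value of the output exceeds that of the best candidate by at most $8D\eps$.

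The last two steps use at most $Ck\log(e/\delta)$ samples. A union bound gives $F(\hat x)-F^*\le(8C_0+48)D\eps$ with probability at least $1-\delta$.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}
Let $C_2$ be the constant in the sample bound of Theorem~\ref{thm:main}, and assume that $n\ge3C_2n_0$. Then
\[
m=\Big\lfloor\frac n{3C_2\log^2(e\kappa)}\Big\rfloor\qquad\text{and}\qquad k'=\Big\lfloor\frac n{3C_2\log(e/\delta)}\Big\rfloor
\]
are both at least $1$. Set $k=\min\{m,k'\}$ and $\eps=w\,m^{-\alpha}+v\,(k')^{-\alpha}$. Assumption~\ref{as:noise} holds, where for $k=m$ we use $V_m\le W_m$. The procedure of Theorem~\ref{thm:main} then uses at most $n$ samples and has the stated error.\qed

\subsection{Proof of Corollary~\ref{cor:erm}}
Take $k=m$. Run Algorithm~\ref{alg} with ERM, $k_j=\lceil2^{-j}m\rceil$ and $N_j=\lceil C_1(r^2+j)\rceil$, where $C_1\ge C_0$ is a large universal constant. Replace $\bar x_j$ by the average $\tilde x_j$ of $a_B$ over $M=160000\,dJ$ independent random bags, and return $\tilde x_{J-1}\in\Y_J$. This solves at most $MJ$ ERM problems, and the samples are counted as in \eqref{eq:samples}.

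Let $R_j=4^{-j}D$. Given the data and the earlier stages, $\E|\tilde x_j-\bar x_j|^2\le\kappa^2R_j^2/M$. Hence $\|\tilde x_j-\bar x_j\|\le R_j/40$ with probability at least $1-1/(100J)$. Apply Corollary~\ref{cor:rules}(ii) at stage $j$ with accuracy $2^j\eps$ and $t=(j+1)^2$. For large $C_1$, all the failure probabilities add up to less than $0.1$. Since $1/10+1/40=1/8$, outside these failures we have
\[
\min_{\Y_J}F\le F^*+2C_0D\eps\sum_{j\ge0}(j+1)^22^{-j}\le F^*+CD\eps\,.
\]
Finally, $F$ varies by at most $4^{-J}GD$ on $\Y_J$.\qed

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{(i)} Let $f(x,z)=\ip zx$ with $z\sim\mathcal N(b,\Sigma)$, and let $\omega=\E\max_{x\in\X}\ip{\zeta}{x}$ for $\zeta\sim\mathcal N(0,\Sigma)$. Then $W_n=2\omega/\sqrt n$ for every $b$. Draw $b\sim\mathcal N(0,\Sigma/n)$, so that $\E F^*=-\omega/\sqrt n$. The posterior mean $\hat b$ is half the sample mean and has law $\mathcal N(0,\Sigma/(2n))$. Therefore
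\[
\E F(\hat x)=\E\ip{\hat b}{\hat x}\ge-\omega/\sqrt{2n}\,.
\]
The error averaged over $b$ is at least $(1-1/\sqrt2)\,\omega/\sqrt n\ge W_n/7$, so the same bound holds for some $b$.

\emph{(ii)} Set $q=(\log_2d)/(8n)$ and $\lambda=2w/(5\sqrt q)$, and let $b\in\{-1,1\}^d$. A sample is \emph{active} with probability $q$. An active sample draws a uniform subset $I\subseteq[d]$, and an inactive one has $I=\emptyset$. The sample is $z=(I,(b_j)_{j\in I})$, and its loss is
\[
f(x,z)=\lambda\max\big(\{0\}\cup\{1-b_jx_j:j\in I\}\big).
\]
These losses are convex and non-negative, and $F^*=F(b)=0$.

Fix $x\in\X$, and order the coordinates by decreasing value of $1-b_jx_j\ge0$, breaking ties by index. Let $\mathbf e_j$ be the $j$-th standard basis vector. As a subgradient, take $-\lambda b_j\mathbf e_j$, where $j$ is the first element of $I$ in this order, and take $0$ if $I$ is empty. The coordinate of rank $l$ is selected with probability $q2^{-l}$. The dual norm is the $\ell_1$ norm, so
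\[
W_t\le\lambda\sum_{l\ge1}\sqrt{\frac{q2^{-l}}t}\le\frac{5\lambda}2\sqrt{\frac qt}=\frac w{\sqrt t}\,.
\]

Now draw $b$ uniformly. By Markov's inequality, with probability at least $3/4$, at most $(\log_2d)/2$ of the $n$ samples are active. Condition on such a set of active samples. Each coordinate is then missed by all the sets $I$ with probability at least $d^{-1/2}$, independently of the other coordinates. Given the data and the randomness of the procedure, the signs of the missed coordinates are independent and uniform. The probability that $b_j\hat x_j>0$ for every missed coordinate is thus at most
\[
\Big(1-\frac1{2\sqrt d}\Big)^d\le e^{-\sqrt d/2}\le e^{-2}.
\]
Consequently, with probability at least $\frac34(1-e^{-2})>\frac12$, some coordinate has $b_j\hat x_j\le0$. A fresh sample contains that coordinate with probability $q/2$, so in this case
\[
F(\hat x)\ge\frac{\lambda q}2=\frac{w\sqrt q}5\ge\frac w{15}\sqrt{\frac{\log_2d}n}\,.
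\]
The probability bound holds on average over $b$, and hence for some $b$.\qed

\end{document}
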